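# The Exact Worst-Case Rate of Mixed-Integer Rounding for Monoidal Cuts from Multiple-Term Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Pfetsch proved that the monoidal cut of a two-term disjunction is a generalized mixed-integer rounding (GMIR) inequality of the big-M formulation, and they asked about disjunctions with more terms. We answer this question for every number $q$ of terms. After $r$ rounds of GMIR inequalities, the violation of the monoidal cut is at most $((q-2)/(q-1))^r$ times an explicit initial bound. The case $q=2$ recovers their theorem. For every $q\ge3$, an instance with bounded general integer variables attains the bound in every round, even if all split cuts are added. For $p$-term disjunctive cuts and $(p-1)$-dimensional lattice cuts with $2\le p<q$, we determine the worst-case number of rounds up to a constant factor, and the exact rate when $p-1$ divides $q-1$. Finally, $O(q\log^2q)$ individual GMIR inequalities suffice to halve the violation, which is optimal up to the logarithmic factor.

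## 1 Introduction

Consider nonnegative variables indexed by a finite set $V=I\cup J$, and let $D=\{1,\dots,q\}$ with $q\ge2$. We study the condition

$$\bigvee_{j\in D}\bigl(d_j^\top x\ge d_{j0}\bigr),\qquad x\in\mathbb Z_+^I\times\mathbb R_+^J,\tag{1}$$

with real data and $d_{j0}>0$. Throughout, we assume that bounds $u_j>0$ are given such that every feasible point satisfies $d_{j0}-d_j^\top x\le u_j$ for all $j\in D$. From these bounds and the integrality of $x_I$, Balas and Jeroslow [1] derived a strengthened disjunctive inequality $\overline\delta^\top x\ge1$, the *monoidal cut*.

For $q=2$, Fischer and Pfetsch [13, Theorem 3.3] modeled (1) with a binary variable and two big-M inequalities. They proved that the monoidal cut is a generalized mixed-integer rounding (GMIR) inequality of this model, and they left the case $q>2$ open. That case occurs in computations: Kazachkov and Balas [15] strengthen cuts from disjunctions with up to 64 terms.

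Our main result extends the theorem of Fischer and Pfetsch to all $q$. After $r$ rounds of GMIR inequalities, the big-M formulation satisfies

$$\overline\delta^\top x\ \ge\ 1-\frac{q-1}{\sum_{j\in D}d_{j0}/u_j}\left(\frac{q-2}{q-1}\right)^{r}.\tag{2}$$

For $q=2$, the error term vanishes after one round. For each $q\ge3$, we give an instance on which (2) is tight for every $r$.

We also analyze stronger cuts and count individual inequalities. Every monoidal cut is a $(q-1)$-branch split cut. For $2\le p<q$ and $0<\varepsilon\le1/2$, reducing the violation by the factor $\varepsilon$ takes $\Theta(\frac qp\log\frac1\varepsilon)$ rounds of $p$-term disjunctive cuts or $(p-1)$-dimensional lattice cuts in the worst case. If $p-1$ divides $q-1$, the exact worst-case rate per round is $(q-p)/(q-1)$. The same reduction is possible with $O(q\log^2q\log\frac1\varepsilon)$ individual GMIR inequalities, while $(q-2)\ln\frac1\varepsilon$ split cuts can be necessary.

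The closest earlier work concerns the rank of mixed-integer inequalities. Cook et al. [7] found an inequality of infinite split rank, and Li and Richard [16] generalized their example to higher dimensions. Dash and Günlük [8] proved that $(n-1)$-branch split cuts may fail to give the mixed-integer hull in finitely many rounds when there are $n$ integer variables. Dash et al. [9] proved the same for lattice cuts. Our instances contain pyramids of this kind, so the mechanism behind their infinite rank is known. The contribution here consists of the upper bounds for arbitrary monoidal cuts and the matching quantitative lower bounds.

On the quantitative side, Conforti et al. [6] proved a lower bound on the split rank of a three-dimensional pyramid that is logarithmic in its height. Convergence of iterated split closures was established by Owen and Mehrotra [19] and by Del Pia and Weismantel [10]. Dey and Louveaux [11] and Basu et al. [2] gave criteria for an intersection cut to have finite split rank. As in [2], we treat the violation of a cut as a height and apply splits parallel to the facets of a lattice-free set. Recently, Bhardwaj and Narayanan [4] bounded the split rank of rational pure-integer polyhedra by a polynomial in the input length, by repeatedly halving a violation. In [5], they gave split proofs of polynomial length for pure-integer problems in fixed dimension and for cuts from planar lattice-free sets.

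Section 2 extracts from a monoidal cut the $q$ inequalities on which our upper bounds rest. Section 3 proves (2) and its analogue for stronger cuts. Section 4 contains the instances and the lower bounds. Section 5 treats the number of cuts.

## 2 Monoidal Cuts for Multiple-Term Disjunctions

Let $M:=\{m\in\mathbb Z^D:\sum_{j\in D}m_j\ge0\}$. We begin with the definition of the cut.

**Theorem 2.1** (Balas and Jeroslow [1]). *Define*

$$\overline\delta_\nu:=\min_{m\in M}\max_{j\in D}\frac{d_{j\nu}+u_jm_j}{d_{j0}}\quad(\nu\in I),\qquad\overline\delta_\nu:=\max_{j\in D}\frac{d_{j\nu}}{d_{j0}}\quad(\nu\in J).$$

*Then $\overline\delta^\top x\ge1$ holds for every $x$ that satisfies (1) and the bounds $d_{j0}-d_j^\top x\le u_j$, $j\in D$.*

The *big-M formulation* of (1) has the variables $w=(x,z)$, of which $x_I$ and $z$ are integer, and the constraints

$$d_{j0}-d_j^\top x\le u_j(1-z_j)\quad(j\in D),\qquad\sum_{j\in D}z_j=1,\qquad x,z\ge0.\tag{3}$$

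For $q=2$, this is the model used in [13]. From now on, $P$ is any polyhedron whose points satisfy (3), so further constraints are allowed. We write

$$t:=1-\overline\delta^\top x,\qquad v(Q):=\sup\{t(w):w\in Q\}.$$

Thus the monoidal cut is $t\le0$, and $v(Q)$ is its largest violation on a set $Q$.

An affine function of $w$ is called *integral* if it involves only integer variables and its coefficients and constant term are integers.

**Lemma 2.2.** *Let $f_j:=d_{j0}/u_j$. There are integral affine functions $y_1,\dots,y_q$, whose sum is identically $q-1$, such that $P$ satisfies*

$$f_j\,t\le y_j\qquad\forall\,j\in D.\tag{4}$$

*Proof.* Let $\nu\in I$. Only finitely many $m\in M$ give a value at most that of $m=0$, so the minimum defining $\overline\delta_\nu$ is attained at some $m^\nu$. Lowering a component of $m^\nu$ does not increase the maximum. Hence we may assume $\sum_jm_j^\nu=0$. Put

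$$y_j:=1-z_j-\sum_{\nu\in I}m_j^\nu x_\nu\quad(j<q),\qquad y_q:=q-1-\sum_{j<q}y_j.$$

On $P$, the first formula also holds for $j=q$, because $\sum_jz_j=1$. Using $x\ge0$ and then (3), we obtain

$$d_{j0}\,\overline\delta^\top x\ \ge\ d_j^\top x+u_j\sum_{\nu\in I}m_j^\nu x_\nu\ \ge\ d_{j0}-u_jy_j,$$

which is (4). □

At a mixed-integer point, the $y_j$ are $q$ integers with sum $q-1$. One of them is nonpositive, and (4) then gives $t\le0$. The next section determines how quickly rounding approaches this conclusion.

## 3 Approximation by Mixed-Integer Rounding

Let $\mathcal I$ and $\mathcal J$ index the integer and the continuous components of $w$, and write $\xi^+:=\max\{0,\xi\}$.

**Lemma 3.1** (Fischer and Pfetsch [13, Lemma 3.2]). *Let $w\in\mathbb Z_+^{\mathcal I}\times\mathbb R_+^{\mathcal J}$ satisfy $(\alpha^1)^\top w\le\beta^1$ and $(\alpha^2)^\top w\le\beta^2$. Put $\Delta_\nu:=\alpha_\nu^2-\alpha_\nu^1$ and $\Delta_0:=\beta^2-\beta^1$, and let $g_\nu$ and $g_0$ be their fractional parts. Then $w$ satisfies the GMIR inequality*

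$$\sum_{\nu\in\mathcal I}\Bigl(\lfloor\Delta_\nu\rfloor+\frac{(g_\nu-g_0)^+}{1-g_0}\Bigr)w_\nu+\frac1{1-g_0}\Bigl(\sum_{\nu\in\mathcal I}\alpha_\nu^1w_\nu+\sum_{\nu\in\mathcal J}\min\{\alpha_\nu^1,\alpha_\nu^2\}w_\nu-\beta^1\Bigr)\le\lfloor\Delta_0\rfloor.\tag{5}$$

A *GMIR inequality for* a convex set $Q\subseteq P$ is a positive multiple of (5), formed from two inequalities valid for $Q$. Let $\mathcal G(Q)$ be the set of points of $Q$ that satisfy all of these inequalities. The result of $r$ such rounds is denoted by $\mathcal G^r(Q)$.

We need only the following special case. Its proof uses the same scaling as the proof of [13, Theorem 3.3].

**Lemma 3.2.** *Let $\tau$ be an affine function, let $Y$ be an integral affine function, and let $c_1,c_2>0$. If*

$$\tau\le c_1Y\qquad\text{and}\qquad\tau\le c_2(1-Y)$$

*are valid for $Q$, then $\tau\le0$ is a GMIR inequality for $Q$.*

*Proof.* Write $Y=\pi^\top w+\pi_0$ and $\gamma:=1/(c_1+c_2)$. Choose the two rows by

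$$(\alpha^1)^\top w-\beta^1=\gamma(\tau-c_1Y),\qquad(\alpha^2)^\top w-\beta^2=\gamma(\tau+c_2Y-c_2).$$

Their difference is $Y-\gamma c_2$. Hence $\alpha^1$ and $\alpha^2$ agree on $\mathcal J$, and $\Delta_\nu=\pi_\nu$ and $g_\nu=0$ for $\nu\in\mathcal I$. Moreover, $\lfloor\Delta_0\rfloor=-\pi_0$ and $1-g_0=\gamma c_1$. Inequality (5) therefore reads $Y+(\tau-c_1Y)/c_1\le0$, that is, $\tau/c_1\le0$. □

We now prove the main upper bound. Each round replaces the system (4) by a system of the same form with larger weights.

**Theorem 3.3.** *If $q=2$, the monoidal cut is a GMIR inequality for $P$. For every $q\ge2$ and $r\ge1$,*

$$v(\mathcal G^r(P))\le\frac{q-1}{\sum_{j\in D}d_{j0}/u_j}\left(\frac{q-2}{q-1}\right)^r.$$

*At most $q$ GMIR inequalities per round are needed for this bound.*

*Proof.* For $q=2$, System (4) says that $t\le y_1/f_1$ and $t\le(1-y_1)/f_2$. Lemma 3.2 then gives $t\le0$.

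Let $q\ge3$. Suppose that the current relaxation satisfies (4) with some weights $f_j>0$, and put $F:=\sum_jf_j$. Adding the $q$ inequalities gives

$$t\le(q-1)/F.\tag{6}$$

Define $f_j':=(F-f_j)/(q-2)$. Consider an index $j$ with $f_j'>f_j$, and let $\tau:=f_j't-y_j$. The $j$th inequality of (4) implies

$$\tau\le\Bigl(\frac{f_j'}{f_j}-1\Bigr)y_j.$$

The sum of the other $q-1$ inequalities is $(q-2)f_j'\,t\le q-1-y_j$, which is equivalent to

$$\tau\le\frac{q-1}{q-2}\,(1-y_j).$$

By Lemma 3.2, $f_j't\le y_j$ is a GMIR inequality.

After one round, (4) thus holds with the weights $\max\{f_j,f_j'\}$. Their sum is at least

$$\sum_{j\in D}\frac{F-f_j}{q-2}=\frac{q-1}{q-2}\,F.$$

The assertion follows by induction from Lemma 2.2 and (6). □

The rate improves if stronger cuts are allowed. Let $2\le p\le q$. We call a linear inequality a *cut of order $p$* for $Q$ if it is valid for a set of one of the following two types:

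- **(A)** $\{w\in Q:w_{\mathcal I}\in C_1\cup\dots\cup C_p\}$, where $C_1,\dots,C_p$ are convex sets covering $\mathbb Z^{\mathcal I}$;
- **(B)** $\{w\in Q:Y_1(w),\dots,Y_{p-1}(w)\in\mathbb Z\}$, where $Y_1,\dots,Y_{p-1}$ are integral affine functions.

Type (A) includes the $p$-term disjunctive cuts of Jörg [14], where the $C_i$ are halfspaces. Type (B) gives the $(p-1)$-dimensional lattice cuts of [9]. These include the $(p-1)$-branch split cuts of [16], which are the inequalities valid for all points of $Q$ that satisfy $p-1$ given split disjunctions.

Let $\mathcal C_p(Q)$ be the set of points of $Q$ that satisfy all cuts of order $p$. A GMIR inequality is a mixed-integer rounding inequality [13] and hence a split cut [18]. Consequently,

$$\mathcal C_2^r(P)\subseteq\mathcal G^r(P)\qquad\forall\,r\ge0.\tag{7}$$

**Theorem 3.4.** *Let $2\le p\le q$, $b:=\lceil(q-1)/(p-1)\rceil$, and $U:=\max_ju_j/d_{j0}$. For every $r\ge1$,*

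$$v(\mathcal C_p^r(P))\le U\,\frac{q-1}q\Bigl(1-\frac1b\Bigr)^r.$$

*It suffices to use cuts that are both $p$-term disjunctive cuts and $(p-1)$-branch split cuts. In particular, the monoidal cut is a $(q-1)$-branch split cut for $P$.*

*Proof.* Suppose that the current relaxation satisfies (4) with all weights at least $\mu>0$. Initially, $\mu=1/U$. Write $y(A):=\sum_{l\in A}y_l$. Fix $j$, and partition $D\setminus\{j\}$ into nonempty sets $A_1,\dots,A_{p-1}$ of size at most $b$. Consider the $p$-term disjunction

$$y_j\le0\quad\vee\quad\bigvee_{i=1}^{p-1}\bigl(y(A_i)\le(|A_i|-1)\,y_j\bigr).\tag{8}$$

We claim that (8) follows from the $p-1$ splits

$$y_j\le0\ \vee\ y_j\ge1,\qquad y(A_i)\le|A_i|-1\ \vee\ y(A_i)\ge|A_i|\quad(i\le p-2).$$

Indeed, let $y_j\ge1$. If $y(A_i)\ge|A_i|$ for all $i\le p-2$, then $y(D)=q-1$ forces $y(A_{p-1})\le|A_{p-1}|-1$. So in every case some $i$ satisfies $y(A_i)\le|A_i|-1\le(|A_i|-1)y_j$. This proves the claim. In particular, (8) holds at all mixed-integer points.

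Take a point of the current relaxation that satisfies (8) and has $t>0$. Then $y_j>0$ by (4). Hence $\mu|A_i|\,t\le y(A_i)\le(|A_i|-1)y_j$ for some $i$, and therefore

$$\mu t\le(1-1/b)\,y_j.\tag{9}$$

If $p=q$, then $b=1$ and (9) contradicts $t>0$. Thus $t\le0$ is a cut of the required kind.

If $p<q$, put $\mu':=\mu b/(b-1)$ and suppose that $f_j<\mu'$. Then $\mu't\le y_j$ is valid under (8). For $t>0$ this is (9), and for $t\le0$ it follows from $\mu't\le f_jt\le y_j$. One round therefore raises all weights to at least $\mu'$. Induction and (6) complete the proof. □

Large bounds $u_j$ cost only one additional round. Suppose that $t\le H$ holds on $P$ for some $H>0$. If $1/f_j>H$, then Lemma 3.2 with $\tau=t-Hy_j$, $c_1=1/f_j-H$, and $c_2=H$ gives $t\le Hy_j$. After this round all weights are at least $1/H$. The two proofs above then yield, for $r\ge1$,

$$v(\mathcal G^{r+1}(P))\le H\,\frac{q-1}q\Bigl(\frac{q-2}{q-1}\Bigr)^r,\qquad v(\mathcal C_p^{r+1}(P))\le H\,\frac{q-1}q\Bigl(1-\frac1b\Bigr)^r.\tag{10}$$

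## 4 Worst-Case Examples

In this section, $q\ge3$. We show that Theorem 3.3 is sharp, and that Theorem 3.4 is sharp for many pairs $(p,q)$.

### 4.1 Instances

Let $U:=q/(q-1)$. We use integer variables $x_1,\dots,x_q\in[0,2q-2]$ and one continuous variable $s\in[0,1]$, and we set $x_0:=x_q$. The instance consists of the disjunction

$$\bigvee_{j\in D}\bigl(s+U(x_{j-1}-x_j)\ge1\bigr)$$

and the constraints $s+U(x_{j-1}-x_j)\ge1-U$ for $j\in D$. Thus $d_{j0}=1$ and $u_j=U$. Let $P_q$ be the polytope given by (3) and the bounds on the variables. It contains the mixed-integer point $x=0$, $s=1$, $z=e_q$, where $e_j$ denotes the $j$th unit vector.

The column of $x_\nu$ in the disjunction is $U(e_{\nu+1}-e_\nu)$, with indices taken cyclically. Choosing $m=e_\nu-e_{\nu+1}$ shows that $\overline\delta_\nu\le0$. Conversely, $\sum_j(d_{j\nu}+Um_j)\ge0$ for every $m\in M$, so $\overline\delta_\nu\ge0$. The monoidal cut is therefore $s\ge1$. On $P_q$, the bounds of Theorems 3.3 and 3.4 become $((q-2)/(q-1))^r$ and $(1-1/b)^r$.

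For the rest of this section, $y$ and $t$ are regarded as coordinates. Let $\Sigma:=\{y\in\mathbb R^D:\mathbf1^\top y=q-1\}$. For $\phi>0$, define the pyramid

$$K(\phi):=\{(y,t)\in\Sigma\times\mathbb R:0\le t\le\phi\,y_j\ \ \forall\,j\in D\}.$$

Its base vertices are $((q-1)e_j,0)$ for $j\in D$, and its apex is $\frac{q-1}q(\mathbf1,\phi)$. Define an affine map $\iota(y,t)=(x,s,z)$ on $\Sigma\times\mathbb R$ by

$$x_j:=q-1+\sum_{l\le j}(1-y_l)\quad(j<q),\qquad x_q:=q-1,\qquad s:=1-t,\qquad z:=e_q.$$

The integer variables of $\iota(y,t)$ depend only on $y$, and they take integer values when $y$ is integer. The violation of the monoidal cut at $\iota(y,t)$ is $t$.

For all $j\in D$, we have $x_{j-1}-x_j=y_j-1+z_j$. Hence the $j$th big-M inequality becomes $t\le Uy_j$. On $K(U)$, we have $y\ge0$ and $0\le t\le1$, so the bounds on the variables also hold. Therefore

$$\iota(K(U))\subseteq P_q\cap\{z=e_q\}.\tag{11}$$

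### 4.2 Lower Bounds

Cuts of type (B) will lead to stochastic matrices of small rank. Here, *stochastic* means nonnegative with all row sums equal to one. Part (i) of the next lemma is classical, see Fan and Hoffman [12]. Part (ii) uses the partition argument of Lovász [17], in the way it is applied to nonnegative matrices by Berman et al. [3].

**Lemma 4.1.** *Let $S$ be a stochastic $q\times q$ matrix of rank at most $p<q$, and let $k:=\lceil q/p\rceil$. Then* (i) $\operatorname{tr}S\le p$, *and* (ii) $S_{jj}\le1/k$ *for some $j$.*

*Proof.* The matrix $S$ has at most $p$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most one. This proves (i).

For (ii), suppose that $S_{jj}>1/k$ for all $j$. Since $S\mathbf1=\mathbf1$, the columns of $(1-\eta)S+\frac\eta q\mathbf1\mathbf1^\top$ lie in the column space of $S$. Replacing $S$ by this matrix for a small $\eta>0$, we may assume that $S$ is positive. Then there is a vector $\rho>0$ with $\rho^\top S=\rho^\top$.

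Define the symmetric matrix $B$ by $B_{jl}:=\rho_jS_{jl}+\rho_lS_{lj}$. Its $j$th row has sum $2\rho_j$, and $B_{jj}>2\rho_j/k$. Hence

$$\sum_{l\ne j}B_{jl}<(k-1)B_{jj}.$$

Partition $D$ into $k-1$ possibly empty classes so that the total weight $B_{jl}$ of pairs $j\ne l$ in a common class is minimal. Moving $j$ to another class cannot lower this total. Thus, for $j$ in a class $W$,

$$\sum_{l\in W\setminus\{j\}}B_{jl}\le\frac1{k-1}\sum_{l\ne j}B_{jl}<B_{jj}.$$

The principal submatrix $B_{WW}$ is strictly diagonally dominant and therefore positive definite. If $S_{WW}\xi=0$, then $\xi^\top B_{WW}\xi=2\xi^\top\operatorname{diag}(\rho_W)S_{WW}\xi=0$, so $\xi=0$. Hence $S_{WW}$ is nonsingular, and $|W|\le p$. Summing over the classes gives $q\le(k-1)p$, which contradicts the definition of $k$. □

For $2\le p<q$, put

$$\lambda:=\max\Bigl\{\frac{q-p}{q-1},\ 1-\frac1{\lceil q/p\rceil}\Bigr\}\in(0,1).$$

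**Lemma 4.2.** *Let $Q$ be convex and $\phi>0$. If $\iota(K(\phi))\subseteq Q$, then $\iota(K(\lambda\phi))\subseteq\mathcal C_p(Q)$.*

*Proof.* Since $K(\lambda\phi)\subseteq K(\phi)$, it suffices to show that every cut of order $p$ for $Q$ holds on $\iota(K(\lambda\phi))$. Fix such a cut and compose it with $\iota$. Absorbing the constant term by means of $\mathbf1^\top y=q-1$, we can write the result as $\eta t\le\phi\,a^\top y$.

Call $y\in\Sigma$ *admissible* if $\iota(y,t)$ meets the condition on the integer variables, in (A) or (B), that belongs to the cut. This does not depend on $t$. All integer points of $\Sigma$ are admissible, and the cut holds at every $(y,t)\in K(\phi)$ with admissible $y$.

In particular, the cut holds at the base vertices, so $a\ge0$. If $\eta\le0$, it holds on all of $K(\phi)$. We may therefore scale it so that $\eta=1$. Put $\sigma:=\mathbf1^\top a$. The apex of $K(\lambda\phi)$ satisfies the cut if and only if $\sigma\ge\lambda$. It remains to prove this inequality, and we may assume $\sigma<1$. In both cases below we use the integer points $\mathbf1-e_j\in\Sigma$, $j\in D$.

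*Type (A).* Assign each point $\mathbf1-e_j$ to a set $C_i$ that contains the integer variables of its image under $\iota$. This partitions $D$ into at most $p$ nonempty classes. By convexity, for each class $W$ the barycenter $\mathbf1-\frac1{|W|}\sum_{j\in W}e_j$ is admissible. Together with $t=\phi(1-1/|W|)$, it gives a point of $K(\phi)$. The cut thus yields

$$|W|-1\le|W|\,\sigma-\sum_{j\in W}a_j.$$

Summing over all classes gives $q-p\le(q-1)\sigma$. A largest class has at least $\lceil q/p\rceil$ elements, and its inequality gives $\sigma\ge1-1/\lceil q/p\rceil$. Hence $\sigma\ge\lambda$.

*Type (B).* Let $T\subseteq\mathbf1^\perp$ be the space of directions in $\Sigma$ along which all functions $Y_i\circ\iota$ are constant. Then $\dim T\ge q-p$, and every point of $\mathbf1-e_j+T$ is admissible. We claim that

$$\min_ly_l\le a^\top y\qquad\forall\,y\in\mathbf1-e_j+T.$$

If $y\ge0$, this is the cut at the point $(y,\phi\min_ly_l)\in K(\phi)$. If $\min_ly_l<0$, then $a\ge0$ and $\sigma<1$ give $a^\top y\ge\sigma\min_ly_l\ge\min_ly_l$.

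Consequently, for each $j$, the feasible linear program

$$\max\{\theta-a^\top y\ :\ y\in\mathbf1-e_j+T,\ \ \theta\le y_l\ \ \forall\,l\in D\}$$

has optimal value at most zero. By duality, there is a vector $S_j\ge0$ with

$$\mathbf1^\top S_j=1,\qquad S_j-a\in T^\perp,\qquad(S_j-a)^\top(\mathbf1-e_j)\le0.$$

Let $S$ be the stochastic matrix with rows $S_j^\top$. The last condition reads

$$1-S_{jj}\le\sigma-a_j\qquad\forall\,j\in D.\tag{12}$$

The differences $S_j-S_1$ are orthogonal to $T\oplus\mathbb R\mathbf1$, which has dimension at least $q-p+1$. They span a space of dimension at most $p-1$, so $\operatorname{rank}S\le p$.

Summing (12) and applying Lemma 4.1(i) gives $q-p\le(q-1)\sigma$. Lemma 4.1(ii) and (12) give $\sigma\ge1-1/\lceil q/p\rceil$. Again, $\sigma\ge\lambda$. □

**Theorem 4.3.** *Let $q\ge3$ and $r\ge0$. Then*

$$v(\mathcal G^r(P_q))=v(\mathcal C_2^r(P_q))=\Bigl(\frac{q-2}{q-1}\Bigr)^r.$$

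*More generally, for $2\le p<q$ and $b=\lceil(q-1)/(p-1)\rceil$,*

$$\lambda^r\le v(\mathcal C_p^r(P_q))\le\Bigl(1-\frac1b\Bigr)^r.$$

*The two bounds coincide if $p-1$ divides $q-1$, and also if $\lceil q/p\rceil=b$.*

*Proof.* By (11) and Lemma 4.2, the set $\mathcal C_p^r(P_q)$ contains $\iota(K(\lambda^rU))$. The apex of this pyramid has violation $\lambda^r$. The upper bound is Theorem 3.4 for $r\ge1$, and (6) for $r=0$.

If $p-1$ divides $q-1$, then $1-1/b=(q-p)/(q-1)\le\lambda$. If $\lceil q/p\rceil=b$, then $1-1/b\le\lambda$ as well. The first case includes $p=2$. The formula for $\mathcal G^r(P_q)$ now follows from (7) and Theorem 3.3. □

By (11), the pyramid lies within a single term of the disjunction. The lower bounds therefore remain true if one starts from the convex hull of all points of $P_q$ with binary $z$. They do not result from the weakness of the big-M formulation.

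**Corollary 4.4.** *Let $2\le p<q$. The monoidal cut of $P_q$ is not obtained by any finite number of rounds of cuts of order $p$. For $0<\varepsilon\le1/2$, the worst-case number of such rounds needed to reduce a positive violation $v(P)$ to at most $\varepsilon\,v(P)$ is $\Theta(\frac qp\log\frac1\varepsilon)$, with absolute constants.*

*Proof.* The first claim holds because $\lambda>0$. Let $k=\lceil q/p\rceil\ge2$. We have $v(P_q)=1$ and $\ln(1/\lambda)\le1/(k-1)$. Hence $P_q$ requires at least $(k-1)\ln\frac1\varepsilon\ge\frac q{2p}\ln\frac1\varepsilon$ rounds. Conversely, (10) with $H=v(P)$ shows that $1+\lceil b\ln\frac1\varepsilon\rceil$ rounds always suffice, and $b\le3q/p$. □

In particular, the exact correspondence with GMIR inequalities found in [13] fails for every $q\ge3$, and the number $q-1$ of branches in Theorem 3.4 cannot be lowered.

## 5 Short Rounding Derivations

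The derivation in Theorem 3.3 uses up to $q$ cuts per round, and thus on the order of $q^2$ cuts to halve the violation. Most of them can be saved. We arrange the terms in a binary tree and update the few inequalities near the root more often than the many inequalities at the leaves. The schedule is that of a W-cycle in multigrid methods.

We return to a general polyhedron $P$ and to the functions $t$ and $y_j$ of Lemma 2.2. Let $L:=\lceil\log_2q\rceil$, and put $y_j:=1$ for $q<j\le2^L$. For $0\le i\le L$, divide $\{1,\dots,2^L\}$ into $2^{L-i}$ consecutive sets of size $2^i$, the *blocks of level $i$*. To a block $A$ we attach the integral affine function

$$Y_A:=1+\sum_{j\in A}(y_j-1).$$

Then $Y_{\{j\}}=y_j$, and $Y_A=0$ for the block of level $L$. If $A$ and $A'$ are the two halves of a block, then $Y_A+Y_{A'}=Y_{A\cup A'}+1$.

We say that a polyhedron $Q\subseteq P$ has *offset $\beta$ at level $i$* if, for every block $A$ of level $i$, there is a $\kappa_A>0$ such that

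$$t\le\beta+\kappa_AY_A\tag{13}$$

is valid for $Q$. In a *sequence* of cuts, each cut is derived from the initial polyhedron together with the preceding cuts. Finally, define

$$\theta_L:=1,\qquad\theta_i:=\theta_{i+1}-\tfrac14\theta_{i+1}^2\quad(i<L),\qquad\ell_i:=2(L-i)\,2^{L-i}.$$

All $\theta_i$ lie in $(0,1]$.

**Lemma 5.1.** *Suppose that $Q$ has offset $\beta$ at level $i$ and satisfies $t\le H$, where $H>\beta$. Then a sequence of at most $\ell_i$ GMIR inequalities yields*

$$t\le\beta+(1-\theta_i)(H-\beta).$$

*Proof.* We use downward induction on $i$. For $i=L$, Inequality (13) is $t\le\beta$, and no cut is needed.

Let $i<L$. For each block $A$ of level $i$ with $\kappa_A>H-\beta$, put $\tau:=t-\beta-(H-\beta)Y_A$. From (13) and $t\le H$, we obtain

$$\tau\le(\kappa_A-H+\beta)\,Y_A,\qquad\tau\le(H-\beta)(1-Y_A).$$

By Lemma 3.2, $\tau\le0$ is a GMIR inequality. After at most $2^{L-i}$ cuts, (13) therefore holds with $\kappa_A\le H-\beta$ for all blocks of level $i$.

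Let $A$ and $A'$ be the halves of a block of level $i+1$. Define $\kappa$ by $1/\kappa=1/\kappa_A+1/\kappa_{A'}$, so that $0<\kappa\le(H-\beta)/2$. Adding $(t-\beta)/\kappa_A\le Y_A$ and $(t-\beta)/\kappa_{A'}\le Y_{A'}$ gives

$$t\le\beta+\kappa\,(Y_{A\cup A'}+1)\le\frac{\beta+H}2+\kappa\,Y_{A\cup A'}.$$

The current relaxation thus has offset $(\beta+H)/2$ at level $i+1$. By induction, at most $\ell_{i+1}$ further cuts yield $t\le H'$, where

$$H'-\beta=\bigl(1-\tfrac12\theta_{i+1}\bigr)(H-\beta)>0.$$

The offset $\beta$ at level $i$ is still available, so we can repeat the whole step once with $H'$ in place of $H$. Altogether, $H-\beta$ is multiplied by $(1-\theta_{i+1}/2)^2=1-\theta_i$. The number of cuts is at most $2(2^{L-i}+\ell_{i+1})=\ell_i$. □

**Theorem 5.2.** *Let $t\le H$ be valid for $P$, where $H>0$, and let $0<\varepsilon<1$. Then a sequence of at most*

$$4qL\,\Bigl\lceil\frac{L+3}3\,\ln\frac1\varepsilon\Bigr\rceil$$

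*GMIR inequalities yields $\overline\delta^\top x\ge1-\varepsilon H$. For $P=P_q$ with $q\ge3$ and $H=1$, every sequence of split cuts that yields this inequality has length at least $(q-2)\ln\frac1\varepsilon$.*

*Proof.* The polyhedron $P$ has offset $0$ at level $0$. For $j\le q$ this is (4), and for $j>q$ we take $\kappa_{\{j\}}=H$. By Lemma 5.1, we can multiply any positive upper bound on $t$ by $1-\theta_0$ using at most $\ell_0=2L\,2^L<4qL$ cuts, and this can be repeated. The recursion for $\theta_i$ gives

$$\frac1{\theta_i}=\frac1{\theta_{i+1}}+\frac1{4-\theta_{i+1}}\le\frac1{\theta_{i+1}}+\frac13.$$

Hence $\theta_0\ge3/(L+3)$, and $\lceil\frac{L+3}3\ln\frac1\varepsilon\rceil$ repetitions suffice.

For the lower bound, the relaxation obtained from $P_q$ by a sequence of $r$ split cuts contains $\mathcal C_2^r(P_q)$. By Theorem 4.3, we need $((q-2)/(q-1))^r\le\varepsilon$. The claim follows from $\ln\frac{q-1}{q-2}\le\frac1{q-2}$. □

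In the pure-integer case, one more cut removes the remaining error.

**Corollary 5.3.** *Suppose that $J=\emptyset$, that $N\overline\delta$ is an integer vector for a positive integer $N$, and that $t\le H$ is valid for $P$ with $H\ge1$. Then the monoidal cut itself is obtained by a sequence of at most*

$$4qL\,\Bigl\lceil\frac{L+3}3\,\ln(2NH)\Bigr\rceil+1$$

*GMIR inequalities.*

*Proof.* Theorem 5.2 with $\varepsilon=1/(2NH)$ gives $t\le1/(2N)$. The function $Y:=Nt$ is integral, and both $t\le Y/N$ and $t\le(1-Y)/N$ now hold. Lemma 3.2 gives $t\le0$. □

For $q=3$ and rational polytopes, the existence of a split proof of polynomial length also follows from [5, Theorem 1.5]. Corollary 5.3 holds for all $q$, and its bound is nearly linear in $q$.

Two gaps remain. We do not know whether the factor $\log^2q$ in Theorem 5.2 is necessary. For the pairs $(p,q)$ where the bounds of Theorem 4.3 differ, such as $(3,6)$, we have determined the number of rounds only up to a constant factor.
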